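\documentclass[a4paper,fleqn]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem,tabularx}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rate}{\operatorname{rate}}

\title{No Recovery Window: Zero-Rate Impulses Synchronize Lipschitz Networks with One Known Order-Preserving Delay\\[1ex]
\large Global Exponential Leader-Follower Synchronization and the Worst-Case Threshold $\dot h=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Criteria for impulsive synchronization of unstable delayed networks usually require more frequent impulses as the Lipschitz constant $L$ grows. A recent design also cancels the delayed channel during a recovery window after every impulse. We prove that neither is needed for a globally Lipschitz network with one bounded continuous delay $h$, provided that $h$ is known in advance and $t-h(t)$ is nondecreasing. For each such delay, a single schedule of exact full-state resets, of average rate zero, synchronizes all these networks faster than every exponential. No periodicity or further smoothness is assumed. The only continuous input is the feedforward term that compensates heterogeneity. For fixed $L$, any prescribed positive bound on the average rate can also be met with execution delay and a sufficiently small nonzero contraction factor. Neither order preservation nor advance knowledge can be dropped when the dynamics may depend on time. If $\dot h\le\delta$ with $\delta>1$, or if the scheduler has only a fixed preview of $h$, then the worst-case sampling rate has order $L$, whatever controller uses the samples. The positive results rest on a cutting theorem for monotone paths. Their transient constants are very large.
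\end{abstract}

\section{Introduction}

Impulsive control is attractive because it communicates and acts only at isolated instants. Its basic cost is the number of impulses per unit time. A state delay creates an obstacle to lowering this cost. An impulse can correct the present state, but the uncorrected history returns through the delayed channel and rebuilds the error. It is therefore natural to ask how many impulses a delayed network really needs.

Earlier work gives sufficient conditions. Berezansky and Braverman stabilize scalar linear delay equations by impulses. For one delayed term with coefficient $L$, their delay-independent criterion requires intervals of length at most $1/L$ \cite[Theorem~5]{bb}. Lyapunov and Razumikhin methods give criteria for systems and for chaotic synchronization \cite{liu,han}. The sampled-data observers of Ahmed-Ali, Karafyllis, and Giri need only output measurements and require intervals shorter than $1/(\gamma L)$, where $\gamma$ is an observer gain \cite[Remark~2.3]{akg}. Average impulsive intervals \cite{lu}, delayed impulses \cite{li}, and event-triggered pinning with actuation delay \cite{astri} allow more flexible timing.

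Wang \cite{wang} attacks the history directly. In the case study produced by the agent Andy, each impulse is followed by a recovery window, in which continuous feedback cancels the delayed error channel until the old history has expired. The mechanism is related to act-and-wait control \cite{insperger}. As that paper points out, the cancellation needs an accurate model and continuous access to the delayed states. The delay there is bounded and satisfies the standard condition $\dot h\le\delta<1$. We show that this condition already allows impulses to suppress the history by themselves, at vanishing average cost, when the delay is known. Table~\ref{tab:comparison} places this result among the closest criteria.

\begin{table}[!htbp]
\caption{Requirements of representative results. The first two rows allow several delays.}
\label{tab:comparison}
\centering\small
\begin{tabularx}{\linewidth}{@{}lXXX@{}}
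\hline
Result & Delay information used for timing & Additional mechanism & Timing\\
\hline
\cite[Theorem 5]{bb} & Upper bound & None & Intervals at most $1/L$\\
\cite{akg} & Through $\gamma$ and $L$ & Observer and predictor & Intervals below $1/(\gamma L)$\\
\cite{wang} & Bounds, $\dot h\le\delta<1$ & Recovery window and continuous feedback & Cumulative decay condition\\
Theorem~\ref{thm:main} & The function $h$, with $t-h(t)$ nondecreasing & Feedforward for heterogeneous nodes & Average rate zero for all $L$, with exact resets\\
\hline
\end{tabularx}
\end{table}

This paper makes three contributions.
\begin{itemize}
\item[(1)] For every known bounded continuous delay with $t-h(t)$ nondecreasing, we construct a schedule of average rate zero on which exact resets synchronize every globally Lipschitz network with that delay. A version with arbitrarily small positive rate allows execution delay, arbitrary topology switching, and sufficiently strong inexact impulses (Theorem~\ref{thm:main}).
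\item[(2)] We show that the worst-case threshold for $\dot h$ is exactly $1$. For every $\delta>1$ and every large $L$, some periodic delay with $|\dot h|\le\delta$ forces a rate of order $L$ on any schedule that serves all time-varying $L$-Lipschitz systems. This holds for every controller that learns the leader's state only from the samples (Theorem~\ref{thm:fast}).
\item[(3)] For the same class of systems and controllers, we show that a fixed preview of the delay forces a worst-case rate of order $L$, however small the positive bound on $|\dot h|$ is (Theorem~\ref{thm:preview}). Thus the order of the classical criteria cannot be improved by self-triggering based on samples and bounds.
\end{itemize}

The map $t\mapsto t-h(t)$ has been studied as a dynamical system by M\"uller, Otto, and Radons \cite{muller,laminar}. They distinguish periodic delays that are equivalent to constant ones from mode-locked delays. We use their viewpoint, and our result covers both types as well as nonperiodic delays. The proof also uses greedy extraction of monotone chains, in the spirit of Erd\H{o}s and Szekeres \cite{es}, and the familiar pigeonhole argument over scales. To our knowledge, the resulting cutting theorem and the three results above are new.

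Section~2 develops the two tools. Section~3 applies them to delayed networks and gives examples. Section~4 states conclusions and open questions.

\section{Scheduling Architecture}

The first tool will select the impulse instants. The second will construct errors that a given schedule cannot detect. Throughout, $|E|$ is the Lebesgue measure of $E\subset\R$, and $\#E$ is its cardinality. A \emph{schedule} is a set $\Lambda\subset(0,\infty)$ with finitely many points in every bounded interval, so Zeno behavior is excluded. Its average rate is
\[
\rate(\Lambda):=\limsup_{t\to\infty}\frac{\#(\Lambda\cap[0,t])}{t}.
\]

\subsection{Monotone Paths and Cuts}

Let $J$ be a compact interval and let $T\ge2$ be an integer. A \emph{path} is a point $x\in J^T$ with $x_1\le\dots\le x_T$. A \emph{cut} is a pair $(k,c)$ with $1\le k<T$ and $c\in J$. It \emph{blocks} the path $x$ if
\[
x_k<c\le x_{k+1}.
\]

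\begin{theorem}\label{thm:cut}
For every $\varepsilon\in(0,1)$ there is an integer $T\ge4$ with the following property. Let $\mu_1,\dots,\mu_T$ be any nonatomic Borel measures of mass at most $1$ on a compact interval $J$. Then there is a set of at most $T$ cuts such that the unblocked paths have $(\mu_1\otimes\dots\otimes\mu_T)$-measure at most $\varepsilon^T$.
\end{theorem}

The point is that the number of cuts per step does not grow as $\varepsilon\to0$. Dividing $J$ into pieces of mass $\varepsilon$ at every step would use about $T/\varepsilon$ cuts.

\begin{proof}
We call the product measure volume. Choose an integer $K$ with $2K^{-1/4}\le\varepsilon/2$, and set
\[
D:=16K,\qquad B:=13D^2,\qquad \sigma:=\frac1{2D^2}.
\]
Choose an integer $S$ with $12KS^{-\sigma}\le\varepsilon/2$, and let $T:=B^S$.

\emph{Step 1: Paths with few long steps.}
For each $k<T$, choose a set $Q_k\subset J$ of at most $K$ points such that every component of $J\setminus Q_k$ has $\mu_k$-mass at most $1/K$. Call step $k$ of a path \emph{long} if $[x_k,x_{k+1}]$ meets $Q_k$, and \emph{short} otherwise.

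Once $x_{k+1}$ is given, a short step confines $x_k$ to one component of $J\setminus Q_k$. Fix the set of short steps and integrate in the order $x_1,x_2,\dots,x_T$. Each short step contributes at most $1/K$, and every other integration contributes at most $1$. A path with fewer than $T/2$ long steps has at least $T/4$ short steps. Such paths therefore have total volume at most
\begin{equation}
2^TK^{-T/4}\le(\varepsilon/2)^T.
\label{eq:short}
\end{equation}

\emph{Step 2: Reference curves.}
Consider the at most $KT$ pairs $(k,q)$ with $q\in Q_k$. A \emph{chain} is a sequence of these pairs in which $k$ strictly increases and $q$ does not decrease. Remove chains of at least $T/4$ pairs, one after another, until none is left. At most $4K$ chains are removed. Extend each of them to the graph of a nondecreasing function $\gamma:\Z\to J$, called a \emph{reference curve}.

Say that a path \emph{meets} $\gamma$ at step $k$ if
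\[
x_k\le\gamma(k)\le x_{k+1}.
\]
Suppose that a path has at least $T/2$ long steps. Choosing a point of $Q_k\cap[x_k,x_{k+1}]$ at each long step gives a chain. Fewer than $T/4$ of its pairs were left unremoved, so more than $T/4$ lie on reference curves. Hence the path meets some reference curve at $T/D$ or more steps.

It remains to treat each reference curve $\gamma$ with at most $T/(4K)$ cuts.

\emph{Step 3: A scale that carries little mass.}
For an integer $m\ge1$, define
\[
Z_k(m):=[\gamma(k-Bm),\gamma(k-m)]\cup[\gamma(k+m),\gamma(k+Bm)].
\]
For fixed $k$, the sets $Z_k(1),Z_k(B),\dots,Z_k(B^{S-1})$ overlap only at endpoints, since $\gamma$ is nondecreasing. Their $\mu_k$-masses thus sum to at most $1$. We can therefore fix $m\in\{1,B,\dots,B^{S-1}\}$ such that
\begin{equation}
\sum_{k=1}^T\mu_k(Z_k(m))\le\frac TS.
\label{eq:thin}
\end{equation}

Let $P:=Dm$ and $d:=T/P$. Then $d$ is an integer and $d\ge13D$. At every \emph{center} $z\in\{P,2P,\dots,(d-1)P\}$, place the cuts
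\[
(k,\gamma(z)),\qquad z-2m\le k<z+2m.
\]
This uses at most $4md=T/(4K)$ cuts. The windows $[z-2m,z+2m]$ are disjoint and lie in $[1,T]$. On each window, an unblocked path satisfies either $x_k<\gamma(z)$ for all $k$ or $x_k\ge\gamma(z)$ for all $k$.

\emph{Step 4: Frequent meetings force visits to the sets $Z_k(m)$.}
Let an unblocked path meet $\gamma$ at $T/D$ or more steps. Let $i_1<\dots<i_p$ be the indices $i\in\{0,\dots,d-1\}$ for which the block $(iP,(i+1)P]$ contains a meeting. Then
\[
p\ge\frac dD,\qquad \sum_{l=1}^{p-3}(i_{l+3}-i_l)\le3d.
\]
The number of indices $l$ with $i_{l+3}-i_l\le12D$ is consequently at least
\[
\frac dD-3-\frac d{4D}\ge\frac d{2D}.
\]
For each such $l$, take the center $z=(i_l+2)P$. There are meetings at steps $k'$ and $k''$ with
\[
z-2P\le k'\le z-P,\qquad z+P\le k''\le z+12DP.
\]
For every $k$ in the window of $z$, monotonicity gives
\begin{equation}
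\gamma(k-Bm)\le\gamma(k')\le x_{k'+1}\le x_k\le x_{k''}\le\gamma(k'')\le\gamma(k+Bm).
\label{eq:sandwich}
\end{equation}
Here we used $12DP+2m\le Bm$.

If the path stays below $\gamma(z)$ on the window, then $x_k\le\gamma(k-m)$ for $z+m<k\le z+2m$. Otherwise $x_k\ge\gamma(z)\ge\gamma(k+m)$ for $z-2m\le k<z-m$. In both cases, \eqref{eq:sandwich} shows that $x_k\in Z_k(m)$ for at least $m$ indices in the window. Different $l$ give different centers. Hence $x_k\in Z_k(m)$ for at least $md/(2D)=\sigma T$ indices in total.

\emph{Step 5: The volume estimate.}
The function $\prod_k\bigl(1+S\,\mathbf 1_{Z_k(m)}(x_k)\bigr)$ is at least $S^{\sigma T}$ on the paths of Step~4. By \eqref{eq:thin}, its integral over $J^T$ is at most
\[
\prod_{k=1}^T\bigl(1+S\mu_k(Z_k(m))\bigr)\le\exp(T)\le3^T.
\]
Those paths therefore have volume at most $(3S^{-\sigma})^T$.

Now take the cuts of all reference curves together. There are at most $T$ of them. By \eqref{eq:short} and Step~2, the unblocked paths have volume at most
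\[
(\varepsilon/2)^T+4K(3S^{-\sigma})^T\le2(\varepsilon/2)^T\le\varepsilon^T.\qedhere
\]
\end{proof}

\subsection{Signals That Vanish at Every Sample}

\begin{lemma}\label{lem:transfer}
Suppose that a schedule $\Lambda$ divides a compact interval $I$ into at most $\nu$ subintervals. Let $U\subset I$ be a finite union of intervals, and let $L,a,\ell>0$. Then there are a Lipschitz function $y:I\to[0,\infty)$ and a finite union of intervals $E\subset U$ such that $y$ vanishes on $\Lambda\cap I$ and at the endpoints of $I$, and
\[
|\dot y|\le La\,\mathbf 1_U\ \text{a.e.},\qquad y\ge La\ell\ \text{on }E,\qquad |U\setminus E|\le2\nu\ell.
\]
\end{lemma}

\begin{proof}
On each subinterval $[u,u']$, set
\[
y(t):=La\min\bigl\{|U\cap[u,t]|,\ |U\cap[t,u']|\bigr\}.
\]
Let $E:=\{t\in U:y(t)\ge La\ell\}$. Within each subinterval, $E$ is the intersection of $U$ with an interval, and it omits a part of $U$ of measure at most $2\ell$.
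\end{proof}

\section{Synchronization of Delayed Networks}

\subsection{Source Problem}

The followers in \cite{wang} have vector fields $-C_ix_i+A_if(x_i)+B_ig(x_i(t-h(t)))$, where $f$ and $g$ have Lipschitz constants $l_f$ and $l_g$. The continuous controller has three parts: a feedforward term that compensates the mismatch with the leader, a linear error feedback, and the cancellation term of the recovery window. We delete the last two parts and keep the impulse law. We then ask how rarely the impulses can be applied.

\subsection{Problem without a Recovery Window}

Fix $\bar h>0$. A \emph{delay} is a continuous function $h:[0,\infty)\to[0,\bar h]$. Write $\theta(t):=t-h(t)$. The leader and the $N$ followers evolve in $\R^n$ according to
\begin{align}
\dot s(t)&=F_0\bigl(t,s(t),s(\theta(t))\bigr),\label{eq:leader}\\
\dot x_i(t)&=F_i\bigl(t,x_i(t),x_i(\theta(t))\bigr)+u_i^c(t),\qquad t\notin\Lambda,\label{eq:follower}
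\end{align}
where $u_i^c(t):=(F_0-F_i)\bigl(t,s(t),s(\theta(t))\bigr)$. This feedforward term is zero for identical nodes.

\begin{assumption}\label{ass:lip}
For $i=0,\dots,N$, the function $F_i$ is measurable in $t$, the function $F_i(\cdot,0,0)$ is locally integrable, and
\[
\|F_i(t,x,y)-F_i(t,x',y')\|\le L\max\{\|x-x'\|,\|y-y'\|\}.
\]
\end{assumption}

\begin{assumption}\label{ass:order}
The delay is order-preserving, that is, $\theta$ is nondecreasing.
\end{assumption}

For an absolutely continuous delay, Assumption~\ref{ass:order} means that $\dot h\le1$ almost everywhere. The model of \cite{wang} satisfies both assumptions. One can take $L$ to be the largest value of $\|C_i\|+\|A_i\|l_f+\|B_i\|l_g$ over the followers and the leader.

Let $e_i:=x_i-s$, and let $e$ be the stacked error. Trajectories are right-continuous. With an execution delay $\tau\ge0$, the impulses act by
\begin{equation}
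e(t_k)=(M_k\otimes I_n)\,e\bigl((t_k-\tau)^-\bigr),\qquad \|M_k\|_\infty\le\eta,\qquad t_k\in\Lambda.
\label{eq:impulse}
\end{equation}
Here $\|\cdot\|_\infty$ is the maximum absolute row sum. In \cite{wang}, $M_k$ is a scalar gain times the pinned Laplacian of the active graph. Any prescribed $\eta>0$ is then obtained by taking that gain small, however the finitely many graphs switch. Several impulses may be pending at once. The case $\eta=0$ is the \emph{exact reset} $x_i(t_k)=s(t_k)$.

Fix $r\ge\bar h$ with $r>\tau$, and take continuous initial histories on $[-r,0]$. For exact resets, $r=\bar h$ suffices. Define
\[
v(t):=\max_i\|e_i(t)\|,\qquad \|v\|_t:=\sup_{t-r\le u\le t}v(u).
\]
The function $v$ is absolutely continuous between impulses and satisfies
\begin{equation}
\begin{aligned}
\dot v(t)&\le L\max\{v(t),v(\theta(t))\}&&\text{for a.e. }t\ge0,\\
v(t)&\le\eta\sup_{t-r\le u<t}v(u)&&\text{for }t\in\Lambda.
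\end{aligned}
\label{eq:scalar}
\end{equation}
Our positive results use only \eqref{eq:scalar}. If $\eta\le1$, impulses do not increase the running supremum of $v$. Gronwall's inequality then gives
\begin{equation}
v(t)\le e^{L(t-t_0)}\|v\|_{t_0},\qquad t\ge t_0\ge0.
\label{eq:growth}
\end{equation}

\subsection{Key Idea: Order-Preserving Memory}

The iterates of $\theta$ identify successive delay intervals with one reference interval. If the error is reset at the start of each of these intervals, it can pass through them only along monotone paths. For a constant delay, the paths of length $T$ have relative volume $1/T!$, as in Picard iteration. A varying delay can concentrate the successive measures so that this factorial gain disappears, as Example~\ref{ex:locked} illustrates. Each additional reset is a cut, and Theorem~\ref{thm:cut} recovers an arbitrarily large gain per reset. That gain pays for a long pause without impulses.

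\begin{lemma}\label{lem:cycle}
Let $L,\rho,\kappa>0$ and $r\ge\bar h$. There is $\Theta\ge r$, depending only on these numbers and $\bar h$, with the following property. For every order-preserving delay and every $t_0\ge0$, one can choose at most $\rho\Theta$ impulse instants in $(t_0,t_0+\Theta)$, using only the values of $h$ on $[t_0,t_0+\Theta]$, such that every nonnegative solution of \eqref{eq:scalar} with $\eta=0$ on this cycle satisfies
\begin{equation}
\|v\|_{t_0+\Theta}\le\tfrac12e^{-\kappa\Theta}\|v\|_{t_0}.
\label{eq:cycle}
\end{equation}
\end{lemma}

\begin{proof}
Set $G:=\max\{2/\rho,4r\}$ and $L_1:=L\bar he^{L\bar h}$. Choose $\varepsilon\in(0,1)$ such that
\begin{equation}
L_1\varepsilon\,e^{(L+\kappa)G}\le\tfrac12.
\label{eq:epsilon}
\end{equation}
Take $T$ from Theorem~\ref{thm:cut}, and define
\[
\Theta:=GT,\qquad b:=t_0+(T+2)\bar h,\qquad J:=[\theta(b),b].
\]
Then $b\le t_0+\Theta-r$.

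For $0\le k\le T$, let $p_k$ be the iterate $\theta^{T-k}$ restricted to $J$. Each $p_k$ is continuous and nondecreasing. Its image $[\theta^{T-k+1}(b),\theta^{T-k}(b)]$ lies in $(t_0,b]$ and has length at most $\bar h$. The Stieltjes measures $\mu_k:=\bar h^{-1}\dd p_k$, $1\le k\le T$, are therefore nonatomic and have mass at most $1$.

Apply Theorem~\ref{thm:cut} to these measures. Place an impulse at $p_k(c)$ for every resulting cut $(k,c)$. Also place an impulse at $p_k(\theta(b))$ for $k=1,\dots,T$. There are at most $2T\le\rho\Theta$ impulses.

For $x\in J$, let $c_k(x)$ be the largest point not exceeding $x$ among $\theta(b)$ and the positions of the cuts at step $k$. Then $v$ vanishes at $p_k(c_k(x))$. Moreover, $\dot v\le Lv+Lv\circ\theta$, and all jumps of $v$ are downward. Gronwall's inequality and the identity $\theta\circ p_k=p_{k-1}$ give
\begin{align}
v(p_k(x))
&\le Le^{L\bar h}\int_{p_k(c_k(x))}^{p_k(x)}v(\theta(u))\dd u\nonumber\\
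&=L_1\int_{[c_k(x),x]}v(p_{k-1}(\xi))\dd\mu_k(\xi).
\label{eq:volterra}
\end{align}
The substitution is valid for any continuous nondecreasing $p_k$, including one with flat parts.

Start from $x_{T+1}\in J$, and apply \eqref{eq:volterra} for $k=T,T-1,\dots,1$. The integration variables satisfy $c_k(x_{k+1})\le x_k\le x_{k+1}$. Thus $(x_1,\dots,x_T)$ is an unblocked path. The final integrand $v(p_0(x_1))$ is bounded by \eqref{eq:growth}. Since $p_T$ is the identity, we obtain
\[
\sup_Jv\le(L_1\varepsilon)^Te^{L(b-t_0)}\|v\|_{t_0}.
\]

For $t\ge b$ we have $\theta(t)\ge\theta(b)$, so no history before $J$ enters the differential inequality again. Hence $v(t)\le e^{L(t-b)}\sup_Jv$ for the rest of the cycle. It follows that
\[
\|v\|_{t_0+\Theta}\le\bigl(L_1\varepsilon e^{LG}\bigr)^T\|v\|_{t_0}.
\]
Together with \eqref{eq:epsilon}, this proves \eqref{eq:cycle}.
\end{proof}

\subsection{Main Theorem}

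\begin{theorem}\label{thm:main}
Consider the network \eqref{eq:leader}--\eqref{eq:impulse} under Assumptions~\ref{ass:lip} and~\ref{ass:order}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every order-preserving delay $h$, there is a schedule $\Lambda$, depending only on $h$ and $\bar h$, such that
\[
\rate(\Lambda)=0
\]
and the following holds for exact resets on $\Lambda$. For all $L,\kappa>0$ there is a constant $C$ such that every network with Lipschitz constant $L$ and every initial history satisfy
\begin{equation}
\max_i\|x_i(t)-s(t)\|\le Ce^{-\kappa t}\|v\|_0,\qquad t\ge0.
\label{eq:ges}
\end{equation}

\item Let $L,\rho,\kappa>0$ and $\tau\ge0$ be arbitrary. There are $\Theta,\eta_0,C>0$, depending only on $L,\rho,\kappa,\bar h,r$, with the following property. Every order-preserving delay admits a schedule with
\begin{equation}
\#(\Lambda\cap[u,t))\le\rho(t-u)+2\rho\Theta,\qquad t\ge u\ge0,
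\label{eq:aii}
\end{equation}
for which \eqref{eq:ges} holds for every network with Lipschitz constant $L$ and all impulse matrices with $\|M_k\|_\infty\le\eta_0$. The set $\Lambda\cap[0,t]$ is determined by $h$ on $[0,t+\Theta]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove (ii). Take $\Theta$ from Lemma~\ref{lem:cycle}, and use the impulses of that lemma on every cycle $[j\Theta,(j+1)\Theta]$. This gives \eqref{eq:aii} and the stated dependence on $h$. Set
\[
\eta_0:=\tfrac12e^{-(L+\kappa)\Theta}.
\]

On a cycle starting at $t_0$, and on its initial history, define
\[
w(t):=\eta_0e^{L(t-t_0)}\|v\|_{t_0},\qquad \tilde v(t):=\max\{v(t)-w(t),0\}.
\]
By \eqref{eq:scalar} and \eqref{eq:growth}, $\tilde v$ vanishes at every impulse of the cycle. Since $w(\theta(t))\le w(t)$, almost everywhere on $\{\tilde v>0\}$ we have
\[
\dot{\tilde v}(t)\le L\max\{v(t),v(\theta(t))\}-Lw(t)\le L\max\{\tilde v(t),\tilde v(\theta(t))\}.
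\]
On $\{\tilde v=0\}$ the derivative is zero almost everywhere. Thus Lemma~\ref{lem:cycle} applies to $\tilde v$, and
\[
\|v\|_{t_0+\Theta}\le\Bigl(\tfrac12e^{-\kappa\Theta}+\eta_0e^{L\Theta}\Bigr)\|v\|_{t_0}=e^{-\kappa\Theta}\|v\|_{t_0}.
\]
Iterating, and using \eqref{eq:growth} inside the last cycle, gives \eqref{eq:ges} with $C=e^{(L+\kappa)\Theta}$.

We next prove (i). Let $\Theta_j$ be the cycle length of Lemma~\ref{lem:cycle} for
\[
(L,\rho,\kappa,r)=(j,\,1/j,\,j,\,\bar h),\qquad j=1,2,\dots.
\]
Build the schedule in stages. Stage $j$ consists of at least one cycle of length $\Theta_j$, and these cycles are repeated until the total elapsed time is at least $j\Theta_{j+1}$. Let $j(t)$ be the stage at time $t$. Then $j(t)\to\infty$, and the cycle containing $t$ has length $o(t)$. Consequently,
\[
\#(\Lambda\cap[0,t])\le\int_0^t\frac{\dd u}{j(u)}+o(t)=o(t).
\]

Fix $L$. Every cycle of a stage $j\ge L$ contracts the history norm by at least the factor $e^{-j\Theta_j}$. The finitely many earlier cycles and the unfinished cycle are controlled by \eqref{eq:growth}. For large $t$, the completed cycles cover $[0,t/2]$. Hence
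\[
v(t)\le\exp\Bigl(C_L+Lt-\int_0^{t/2}j(u)\dd u\Bigr)\|v\|_0,
\]
where $C_L$ depends only on $L$ and $\bar h$. The integral divided by $t$ tends to infinity. This proves \eqref{eq:ges} for every $\kappa$.
\end{proof}

\begin{remark}
Compared with \cite{wang}, Theorem~\ref{thm:main} needs no recovery window, continuous error feedback, matrix inequality, restriction on topology switching, or relation between $\tau$ and $\bar h$. In exchange, it needs the delay in advance and strong impulses. The number $T$ in Theorem~\ref{thm:cut} is doubly exponential in a power of $1/\varepsilon$. The resulting constants $\Theta$, $C$, and $1/\eta_0$ are far too large for direct design. The theorem determines the least average rate and makes no claim of good transient behavior.
\end{remark}

\subsection{Sharpness of the Hypotheses}

Call a schedule $\Lambda$ \emph{blind} for $(h,L)$ if some scalar equation
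\begin{equation}
\dot y(t)=\beta(t)\,y(t-h(t)),\qquad \beta\text{ measurable},\quad|\beta(t)|\le L,
\label{eq:hidden}
\end{equation}
has an unbounded solution that vanishes on $\Lambda$. This equation satisfies Assumption~\ref{ass:lip}, and its two leader trajectories $y$ and $0$ give identical samples. A follower that learns the leader's state only from those samples behaves identically in the two cases, so it cannot converge to both. Blindness therefore rules out every such controller, even one that knows $\beta$ and acts continuously. For identical nodes, the exact resets of Theorem~\ref{thm:main} belong to this class of controllers.

To prove blindness, it suffices to construct an unbounded, locally Lipschitz function $y\ge0$ that vanishes on $\Lambda$ and satisfies
\begin{equation}
|\dot y(t)|\le Ly(\theta(t))\qquad\text{for a.e. }t\ge0.
\label{eq:profile}
\end{equation}
Indeed, take $\beta=\dot y/(y\circ\theta)$ where the denominator is positive, and $\beta=0$ elsewhere.

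A rate of order $L$ is always sufficient, by the classical argument behind \cite[Theorem~5]{bb}. Exact resets with period $1/(2L)$ give, after the first reset,
\[
v(t)\le\tfrac12\sup\{v(u):t-\bar h-1/(2L)\le u\le t\}.
\]
This implies exponential decay for every delay. The next two theorems show that this order becomes necessary when either hypothesis on the delay is removed.

\begin{theorem}\label{thm:fast}
For every $\delta>1$ there is $c_\delta>0$ with the following property. For every $L>0$, there is a positive, periodic, piecewise linear delay with $|\dot h|\le\delta$ for which every schedule satisfying
\[
\rate(\Lambda)<c_\delta L-2/\bar h
\]
is blind for $(h,L)$.
\end{theorem}

\begin{proof}
A change of time unit preserves $\dot h$ and scales $L$ and the rate by the same factor. We may thus assume that $\bar h=2$. Choose an integer $M\ge2$ with $2^{2-M}\le\delta-1$, and set
\[
C_M:=16\sup_{m\ge2}\frac{m\ln m}{2^{\lfloor(m-1)/M\rfloor}},\qquad A:=\exp(2C_M+3),\qquad c_\delta:=\frac{2^{-M-5}}{A}.
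\]
Let $K:=\lfloor c_\delta L\rfloor$. If $K=0$, there is nothing to prove. We show that every schedule of rate less than $K$ is blind for the following delay.

\emph{Step 1: The delay.}
For integers $k\ge-1$ and $0\le i<K$, define
\[
w_k:=\frac{2^{-(k\bmod M)}}{2K},\qquad I_{k,i}:=k+\frac iK+[0,w_k].
\]
Let $f_k:[0,1]\to[0,1]$ be the tent map $1-|2x-1|$ if $M$ divides $k$, and the identity otherwise. For $k\ge0$, set
\[
\theta\Bigl(k+\frac iK+w_kx\Bigr):=k-1+\frac iK+w_{k-1}f_k(x),\qquad0\le x\le1,
\]
and interpolate linearly between consecutive intervals. The slope of $\theta$ is $2$ or $\pm2^{2-M}$ on the intervals $I_{k,i}$, and it lies in $(0,2]$ between them. Hence $-1\le\dot h\le\delta$. Also $|h-1|\le1/2$, and $h$ has period $M$.

Let $\rate(\Lambda)<K$. For every large $k_*$, the interval $[0,k_*+1)$ contains at most $K(k_*+1)$ samples. We can therefore fix an index $i$ such that $\nu_k:=1+\#(\Lambda\cap I_{k,i})$ satisfies
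\begin{equation}
\sum_{k=0}^{k_*}\nu_k\le2(k_*+1)\qquad\text{for infinitely many }k_*.
\label{eq:sparse}
\end{equation}
Write $I_k:=I_{k,i}$. In the coordinate $x\in[0,1]$, the map $\theta:I_k\to I_{k-1}$ is $f_k$, which preserves Lebesgue measure. All measures below are relative to the length of $I_k$.

\emph{Step 2: One passage.}
Choose a nonnegative Lipschitz history with $y=1$ on $I_{-1}$ and $y(0)=0$. At positive times outside the intervals $I_k$, set $y=0$.

Suppose that $y$ has been constructed through $I_k$, and that $y\ge a$ on a finite union of intervals $E\subset I_k$ of measure at least $1/2$. Let $m$ be the least positive integer with
\begin{equation}
2^{\lfloor m/M\rfloor}\ge16\nu_{k+m}.
\label{eq:stop}
\end{equation}
It exists because $\nu_j=O(j)$. We have $m\ge2$, and minimality gives
\begin{equation}
m\ln m\le C_M\nu_{k+m-1}.
\label{eq:mlogm}
\end{equation}

Apply Lemma~\ref{lem:transfer} successively on $I_j$ for $j=k+1,\dots,k+m$. Each time, let $U$ be the preimage in $I_j$ of the preceding set, use the preceding lower bound for $y$ as the amplitude, and take $\ell=w_j/(32m\nu_j)$. Then \eqref{eq:profile} holds. Each step loses measure at most $1/(16m)$ and multiplies the amplitude by $L\ell\ge A/(m\nu_j)$, since $w_j\ge2^{-M}/K$.

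Put $f:=f_{k+1}\circ\dots\circ f_{k+m}$. We obtain a set $E'\subset f^{-1}(E)$ in $I_{k+m}$ that omits measure at most $1/16$ of $f^{-1}(E)$, and on which
\begin{equation}
y\ge a':=a\prod_{j=k+1}^{k+m}\frac A{m\nu_j}.
\label{eq:amplitude}
\end{equation}

\emph{Step 3: Restoring the measure.}
By \eqref{eq:stop}, the domain of $f$ consists of $Q\ge16\nu_{k+m}$ equal closed intervals, each mapped linearly onto $[0,1]$. Call them laps. Every lap contains measure at least $1/(2Q)$ of $f^{-1}(E)$. Hence at most $Q/8$ laps miss $E'$.

Call a lap good if it has two neighbors, both neighbors meet $E'$, and none of these three laps contains a sample. The number of other laps is at most
\[
2+Q/4+4(\nu_{k+m}-1)\le Q/2.
\]
For each good lap, choose a point of $E'$ in each neighbor, and replace $y$ by $\max\{y,a'\}$ between these two points. This keeps $y$ Lipschitz, keeps its zeros at the samples and at the endpoints of $I_{k+m}$, and does not increase $|\dot y|$. Now $y\ge a'$ on the good laps, which have measure at least $1/2$. The passage can therefore be repeated indefinitely.

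\emph{Step 4: Growth.}
By \eqref{eq:mlogm} and \eqref{eq:amplitude}, the amplitude $a$ after a passage ending at index $k$ satisfies
\[
\ln a\ge(k+1)\ln A-(C_M+1)\sum_{j=0}^k\nu_j.
\]
Take a large $k_*$ as in \eqref{eq:sparse}, and let $k\le k_*$ be the last index at which a passage ends. Since $\nu_{k_*}\le2(k_*+1)$, the stopping rule \eqref{eq:stop} gives $k_*-k=O(\ln k_*)$. Thus $\ln a\ge k_*-O(\ln k_*)$, and $y$ is unbounded.
\end{proof}

\begin{remark}
For a given delay, take the infimum of the rates of schedules on which exact resets synchronize all networks satisfying Assumption~\ref{ass:lip}. Let $\rho^*(L,\delta)$ be the supremum of this quantity over absolutely continuous delays with $\dot h\le\delta$. Theorems~\ref{thm:main} and~\ref{thm:fast} give
\[
\rho^*(L,\delta)=0\quad\text{for }0\le\delta\le1,\qquad
c_\delta L-2/\bar h\le\rho^*(L,\delta)\le2L\quad\text{for }\delta>1.
\]
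The bound on $\dot h$ usually enters a proof through the derivative of a Lyapunov-Krasovskii functional. Here the value $1$ separates two different sampling costs, independently of the method of analysis.
\end{remark}

We finally consider limited knowledge of the delay. A \emph{triggering rule with preview} $\Pi\ge0$ is a deterministic rule that produces a schedule, with $\Lambda\cap[0,t]$ determined by $h$ on $[0,t+\Pi]$ and by the leader samples taken before $t$. It may use $L$ and bounds on $h$ and $\dot h$, but no other information about the vector field.

\begin{theorem}\label{thm:preview}
Let $0<\delta<1$ and $L>0$. For every triggering rule with preview $\Pi$, there is a positive, piecewise linear delay with $|\dot h|\le\delta$ such that the schedule generated by zero samples is blind for $(h,L)$ or satisfies
\[
\rate(\Lambda)\ge\frac{\delta\bar h}{32(\Pi+\bar h)}\,L-\frac2{\bar h}.
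\]
\end{theorem}

In the blind case, the unbounded leader also produces zero samples. It therefore generates the same schedule, and the rule never detects it.

\begin{proof}
Again assume that $\bar h=2$, and let $M:=\lceil\Pi\rceil+1$. We construct $h$ and $y$ together. Set $h=1$ in advance on every window $[j,j+1]$ with $j\not\equiv-1\pmod M$. Write $\nu_j:=1+\#(\Lambda\cap(j,j+1))$. Start from a nonnegative Lipschitz history with $y=1$ on $[-1,-1/2]$ and $y(0)=0$.

Suppose that both functions have been constructed up to time $k+1$, where $k\equiv-1\pmod M$. Suppose also that $y\ge a$ on $k+E$, where $E\subset[0,1]$ is a finite union of intervals with $|E|=1/2$. Let $g$ be the increasing homeomorphism of $[0,1]$ with slope $1+\delta/2$ on $E$ and $1-\delta/2$ elsewhere. Set
\[
\theta(k+M+x):=k+M-1+g^{-1}(x),\qquad0\le x\le1.
\]
On this window, $|\dot h|\le\delta$ and $|h-1|\le1/2$, with $h=1$ at both endpoints.

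The delay is now fixed up to time $k+2M\ge k+M+1+\Pi$. Hence the schedule generated by zero samples is fixed up to time $k+M+1$, and later choices cannot change it.

Apply Lemma~\ref{lem:transfer} on $[j,j+1]$ for $j=k+1,\dots,k+M$. As before, let $U$ be the preimage of the preceding set under $\theta$, and now take $\ell=\delta/(16M\nu_j)$. Each step loses measure at most $\delta/(8M)$. The first $M-1$ preimages are translations, and the last one stretches the surviving set by $1+\delta/2$. The final set has measure at least
\[
\Bigl(1+\frac\delta2\Bigr)\Bigl(\frac12-\frac\delta8\Bigr)\ge\frac12.
\]
Trim it to measure $1/2$ and repeat.

The resulting $y$ vanishes on $\Lambda$ and satisfies \eqref{eq:profile}. By the arithmetic-geometric mean inequality,
\[
\max_{[k-1,k]}y\ge\prod_{j=0}^{k-1}\frac{\delta L}{16M\nu_j}
\ge\Biggl(\frac{\delta L}{16M\cdot\frac1k\sum_{j<k}\nu_j}\Biggr)^k.
\]
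Thus $y$ is unbounded if $1+\rate(\Lambda)<\delta L/(16M)$. Using $M\le\Pi+2$ and restoring the time unit gives the claim.
\end{proof}

\subsection{Examples}

Both examples can be checked by hand.

\begin{example}
The five-follower network of \cite{wang} has $h(t)=0.075+0.025\sin(0.8t)$ and satisfies Assumption~\ref{ass:lip} with $L=3$. Since $\dot h\le0.02$, Theorem~\ref{thm:main} applies after the feedback gains and the recovery windows are removed. Exact resets on one schedule of rate zero synchronize the network. The same schedule works after all system matrices are multiplied by any constant. With the execution delay $\tau=1$ and arbitrary switching between the ring and the star, part (ii) meets any prescribed positive bound on the average rate when the scalar gains in $M_k$ are small enough.
\end{example}

\begin{example}\label{ex:locked}
Placing impulses on orbits of $\theta$ is not sufficient by itself. Let $f$ be the increasing homeomorphism of $[0,1]$ with slope $1/2$ on $[1/4,3/4]$ and $3/2$ elsewhere. For an integer $K\ge1$, set
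\[
\theta(t):=\frac{\lfloor Kt\rfloor+f(Kt-\lfloor Kt\rfloor)}K-1.
\]
Then $|\dot h|=1/2$ almost everywhere, and $\theta$ maps the lattice $K^{-1}\Z$ onto itself.

Let $Y$ be the $1$-periodic function that equals $1$ on $[3/8,5/8]$, vanishes on $[0,1/4]\cup[3/4,1]$, and is linear in between. Put $y(t):=Y(Kt)$. Since $f([1/4,3/4])=[3/8,5/8]$, we have $y(\theta(t))=1$ wherever $\dot y(t)\ne0$. Thus $y$ solves \eqref{eq:hidden} with $L=8K$, vanishes on the lattice, and does not converge to zero.

These $K$ samples per unit time fail, although they follow the delay exactly. For the same delay, Theorem~\ref{thm:main} gives a successful schedule of rate zero.
\end{example}

\section{Conclusion}

For globally Lipschitz networks with one known, bounded, continuous, order-preserving delay, the recovery window can be replaced by a suitable choice of impulse instants. With exact resets and feedforward compensation of heterogeneity, one schedule of average rate zero gives convergence faster than every exponential for all Lipschitz constants. Over time-varying Lipschitz dynamics, the worst-case rate has order $L$ as soon as $\dot h$ may exceed $1$ or the preview of the delay is fixed.

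Three questions remain open here. First, Theorem~\ref{thm:preview} shows that a fixed rate needs a preview at least proportional to $L$, while our construction uses a far longer one. Second, our lower bounds use time-dependent coefficients, and we have not proved them for autonomous networks. Third, our impulses correct the full state of every follower, and the corresponding result for partial actuation is unknown to us.

\end{document}
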